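# Age of Information in a Multisource Multihop Ber/Geo/1/1 Preemptive System: Determinant Formulas and Sharp Growth Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ Bernoulli sources whose updates cross $L$ identical, independent, bufferless preemptive hops with source-dependent geometric service times. For all $N$ and $L$, we express the per-source delay distribution, the per-source average peak age of information (AoI) and the distribution of the smallest AoI through $N\times N$ determinants. When the success probabilities are distinct, the survival probability of an update factors into $N$ single-source terms, up to constants. For fixed parameters and $L\to\infty$, this gives the average AoI of every source except the fastest up to a constant factor. Its order is $L^{\nu}\kappa^{L}$, where $\kappa>1$ and $\nu\in\{0,1/2,3/2\}$ come from a water-filling problem, and the normalized AoI is asymptotically exponential. The average AoI of the fastest source is found up to an exponentially small error. In an explicit parameter region, extra traffic from another source lowers a source's average AoI by a factor exponential in $L$, although over one hop it always raises it.

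## I. Introduction

A vehicle that reports several kinds of status to the roadside infrastructure (RI) may need relays to reach it. Updates of different sources then compete for the small storage of every relay. Their freshness at the RI is measured by the age of information (AoI) [1].

The single-hop link is well understood. Akar and Doğan computed per-source AoI distributions in discrete-time bufferless queues [2]. Zhang and Chen solved the multisource Ber/Geo/1/1 preemptive queue in which each source has its own transmission success probability [3], and truncated retransmission was treated in [4]. In the formula of [3], the average AoI of a source increases with the traffic of the other sources and does not depend on their success probabilities.

For multihop networks with exponential service, preemptive last-generated-first-served scheduling is age-optimal for a single flow [5]. Yates obtained the average and the distribution of the AoI in a line of preemptive servers [6], [7], and general topologies were treated in [8]. Sinha *et al.* gave a recursion for the average peak AoI in a line [9]. These tandem analyses use the fact that replacing an update does not change the law of the remaining service time. With the source-dependent service of [3], this fails. The speed of an update's nearest pursuer changes whenever that pursuer is itself preempted, so all later updates matter.

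We therefore ask whether the system of [3] remains solvable over many hops, and whether cross traffic remains harmful there. To our knowledge, no exact solution has been published. Our contributions are as follows.

- For every number of sources and hops, we give determinant formulas for the delay, the average peak AoI and the smallest AoI (Theorem 1).
- For distinct success probabilities and many hops, we find the sharp order of every average AoI and the limiting AoI distributions (Theorem 2).
- In the same setting, we give an explicit condition under which more cross traffic makes a source exponentially fresher (Corollary 1).

Specifically, we track each update by a two-dimensional (2D) state and build a determinant martingale from these states. Determinants for non-colliding paths go back to Karlin and McGregor [10]. The staircase form of our matrix comes from Warren's formula for coalescing Brownian motions [11]. Śniady and Urbán [12] give a general theory for coalescing particles that share one transition law. Here the laws differ, and a merged particle inherits the law of the newer one. We handle this by a change of measure familiar from non-colliding particles with unequal drifts [13]. For two sources the model is also related to the one-dimensional biased voter model [14], a connection that we do not use.

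Section II describes the model and Section III derives the results. Section IV gives examples and Section V concludes. The lemmas are proved in the Appendix.

## II. System Model

Time is slotted, and time $t$ means the end of slot $t$. At each time, source $i\in\{1,\dots,N\}$ independently generates an update with probability $q_i\in(0,1)$. The vehicle keeps one of the new updates, chosen uniformly, and stamps it with the current time. As in [3], each stamp therefore carries a source-$i$ update with probability

$$p_i=q_i\int_0^1\prod_{j\ne i}(1-q_ju)\,du,$$

and carries no update with probability $1-p$, where $p:=\sum_ip_i$. Our results hold for any $p_i>0$ with $p<1$.

The vehicle is node $0$ and the RI is node $L$. Each node $h<L$ stores at most one update and transmits it to node $h+1$ in every slot. All hops can be active at once. A transmission of a source-$i$ update succeeds with probability $\gamma_i\in(0,1)$, independently of everything else, and we write $x_i:=1-\gamma_i$. After a failure the update stays at its node, unless another update enters that node at the same time and preempts it. The case $L=1$ is the system of [3].

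Without preemption, a source-$i$ update would need $S_i$ slots to reach the RI. The p.m.f. of $S_i$ is $f_i(y):=f(y;x_i)$, where

$$f(y;x):=b(y)(1-x)^Lx^{y-L},\qquad b(y):=\binom{y-1}{L-1}\ \text{ for } y\ge L,$$

and $b(y):=0$ for $y<L$.

Attach the transmission outcomes of each update to its stamp, so that the stamps carry i.i.d. data. Updates never overtake one another, and an older update never affects a newer one. This gives the following property.

**Locality.** The evolution up to time $t$ of the updates with stamps in $[s,t]$ depends only on the data of these stamps.

With stamps ranging over all integers, the system is thus stationary and ergodic.

The AoI of source $i$ is $\Delta_i(t):=t-U_i(t)$, where $U_i(t)$ is the largest source-$i$ stamp delivered by time $t-1$. Let $\overline\Delta_i:=\mathbb E[\Delta_i]$ and $\Delta_{\min}:=\min_i\Delta_i$. The average peak AoI $\overline\Delta_i^{\rm P}$ is the average of $\Delta_i(t)$ over the delivery times $t$ of source $i$. The delivery rate $\vartheta_i$ is the probability that a given stamp carries a source-$i$ update that is eventually delivered.

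Positive constants $c,C$, and those implicit in $O(\cdot)$, may depend on $N$, $(p_a)$ and $(\gamma_a)$, but not on $L$ or $y$. We write $g\asymp g'$ if $cg'\le g\le Cg'$.

## III. Distribution and Average of the AoI

### A. A Determinant for Given Arrivals

We first condition on the arrivals.

**Lemma 1.** *Suppose that the updates generated in $[s_1,y]$ have stamps $s_1<\dots<s_K$ and sources $c_1,\dots,c_K$. Define the $K\times K$ matrix*

$$M_{jk}:=x_{c_k}^{\,s_j-s_k}\big(\mathbb 1\{j\le k\}-\Pr\{S_{c_k}\le y-s_j\}\big).$$

*i) The probability that none of these updates is delivered by time $y$ is $\det M$.*

*ii) The probability that the first one is delivered exactly at time $y$ is the determinant of $M$ with its first column replaced by $\big(x_{c_1}^{\,s_j-s_1}f_{c_1}(y-s_j)\big)_j$.*

See Appendix A for the proof.

### B. Exact Formulas for Any Number of Hops

Averaging over the arrivals reduces the size of the determinant to $N$. Define

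$$X:=\operatorname{diag}(x_1,\dots,x_N),\qquad W:=X^{-1}-\mathbf v\mathbf v^{\mathsf T},\qquad v_a:=\sqrt{p_a/x_a}.$$

For fixed $y\ge L$ and $k\in\{0,1\}$, let

$$A_k(x):=\sum_{j\ge0}\frac{b(y+k+j)}{b(y)}x^j,\qquad B_k(w):=\sum_{l\ge0}\frac{b(y-k-l)}{b(y)}w^l .$$

The series $A_k$ converges for $|x|<1$, and $B_k$ is a polynomial. They satisfy $A_0=1+xA_1$ and $B_0=1+wB_1$.

**Theorem 1.** *Let $N,L\ge1$ and $y\ge L$. A source-$i$ update kept by the vehicle is delivered with delay $y$ with probability $f_i(y)\sigma(y)$, where*

$$\sigma(y)=\det\big[B_0(W)A_0(X)-B_1(W)A_1(X)\big]\prod_{a=1}^Nf_a(y).\tag{1}$$

*Consequently, with $\delta_i:=p_i\sum_{y\ge L}yf_i(y)\sigma(y)$,*

$$\vartheta_i=p_i\sum_{y\ge L}f_i(y)\sigma(y),\qquad \overline\Delta_i^{\rm P}=\frac{1+\delta_i}{\vartheta_i}.\tag{2}$$

*Moreover,*

$$\Pr\{\Delta_{\min}>y\}=\det\big[A_0(X)+B_0(W)-I\big]\prod_{a=1}^Nf_a(y).\tag{3}$$

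*Proof.* The event $\{\Delta_{\min}(y+1)>y\}$ says that no update with a stamp in $[1,y]$ is delivered by time $y$. Enlarge the matrix of Lemma 1 so that its rows $s$ and columns $t$ range over all stamps $1,\dots,y$. If stamp $t$ carries source $a$, column $t$ has entries $x_a^{s-t}(\mathbb 1\{s\le t\}-\Pr\{S_a\le y-s\})$. If stamp $t$ is empty, column $t$ is the $t$-th unit vector. This does not change the determinant.

The columns are independent, so the expected determinant is the determinant of the expected matrix. That matrix is $T-UV$, where $T$ is upper triangular with unit diagonal and

$$T_{st}=\mathbf 1^{\mathsf T}X^{s-t}\mathbf p\quad(s<t),\qquad U_{sa}=x_a^s\Pr\{S_a\le y-s\},\qquad V_{at}=p_ax_a^{-t}.$$

Here $\mathbf p:=(p_a)$ and $\mathbf 1$ is the all-one vector. By Sylvester's identity,

$$\Pr\{\Delta_{\min}>y\}=\det(I-VT^{-1}U).$$

Let $\widehat W:=X^{-1}-X^{-1}\mathbf p\mathbf 1^{\mathsf T}$. Column $s$ of $VT^{-1}$ is $\widehat W^{s-1}X^{-1}\mathbf p$, because the following sum telescopes:

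$$\sum_{s=1}^{t}\widehat W^{s-1}X^{-1}\mathbf p\,T_{st}=\widehat W^{t-1}X^{-1}\mathbf p+\sum_{s=1}^{t-1}\widehat W^{s-1}(X^{-1}-\widehat W)X^{s-t}\mathbf p=X^{-t}\mathbf p .$$

Put $H_s:=\operatorname{diag}(\Pr\{S_a\le y-s\})$ and $D:=\operatorname{diag}(f_a(y))$. Then

$$I-H_1=A_0(X)D,\qquad X^s(H_s-H_{s+1})=\frac{b(y-s)}{b(y)}D .$$

Summation by parts gives

$$I-VT^{-1}U=I-\sum_{s\ge1}\big(\widehat W^{s-1}X^{s-1}-\widehat W^sX^s\big)H_s=\big[A_0(X)+B_0(\widehat W)-I\big]D.\tag{4}$$

Conjugation by $\operatorname{diag}(\sqrt{p_ax_a})$ turns $\widehat W$ into $W$ and fixes $X$ and $D$. This proves (3).

Now add a source-$i$ update with stamp $0$ and use Lemma 1 ii). Its column has entries $x_i^sf_i(y-s)=f_i(y)b(y-s)/b(y)$. Averaging the other columns shows that the required probability is $f_i(y)$ times

$$\det\begin{pmatrix}1&\mathbf g^{\mathsf T}V\\ \mathbf b&T-UV\end{pmatrix}=\det\big(I-VT^{-1}U-VT^{-1}\mathbf b\mathbf g^{\mathsf T}\big),$$

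where $\mathbf b:=(b(y-s)/b(y))_{s=1}^y$ and $\mathbf g^{\mathsf T}:=(\Pr\{S_a>y\})_a=\mathbf 1^{\mathsf T}XA_1(X)D$. The new term is

$$\begin{aligned}VT^{-1}\mathbf b\mathbf g^{\mathsf T}&=B_1(\widehat W)(X^{-1}-\widehat W)XA_1(X)D\\&=\big[B_1(\widehat W)A_1(X)-(B_0(\widehat W)-I)(A_0(X)-I)\big]D .\end{aligned}$$

Subtracting it from (4) and conjugating proves (1).

Finally, a peak equals the delay of the delivered update plus the gap between its stamp and the previous delivered source-$i$ stamp. These have averages $\delta_i/\vartheta_i$ and $1/\vartheta_i$, which gives (2). ∎

For $L=1$, (1) reduces to $\sigma(y)=(\det XW)^{y-1}=(1-p)^{y-1}$, the probability of no arrival during the service.

### C. Decoupling of the Sources

From now on, assume that

$$N\ge2,\qquad \gamma_1>\gamma_2>\dots>\gamma_N.\tag{5}$$

Consider the equation

$$\sum_{a=1}^N\frac{p_az}{z-x_a}=1.\tag{6}$$

Its left side decreases from $+\infty$ to $-\infty$ on each interval $(x_a,x_{a+1})$, and from $+\infty$ to $p$ on $(x_N,\infty)$. Hence its roots satisfy

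$$x_1<z_1<x_2<z_2<\dots<x_N<z_N .$$

Define

$$\sigma_a(y):=f_a(y)\big[A_0(x_a)B_0(1/z_a)-A_1(x_a)B_1(1/z_a)\big].$$

By Theorem 1, this is the function $\sigma$ of a *single-source* system with success probability $\gamma_a$ and generation probability $1-x_a/z_a$.

**Lemma 2.** *Under (5), $\sigma(y)\asymp\prod_{a=1}^N\sigma_a(y)$, uniformly in $L\ge1$ and $y\ge L$.*

See Appendix B for the proof. Up to constants, an update survives as if it faced $N$ separate streams that do not interact. The interaction is absorbed into the roots $z_a$.

To evaluate the product, define

$$\kappa_i:=\max\Big\{\frac{1-\xi}{\gamma_i}\prod_{a=1}^N\frac{1-\zeta_a}{\gamma_a}\ :\ \xi\prod_a\zeta_a=x_i\prod_ax_a,\ \ x_a\le\zeta_a\le z_a\Big\},\tag{7}$$

where all variables lie in $(0,1)$. Since $\log(1-e^u)$ is strictly concave, (7) is a water-filling problem in logarithmic variables. Its unique maximizer is given by the level $\xi_i$ that solves

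$$\xi_i\prod_a\zeta_a=x_i\prod_ax_a,\qquad \zeta_a=\min\{\max\{\xi_i,x_a\},z_a\}.\tag{8}$$

The product $\xi_i\prod_a\zeta_a$ is continuous and strictly increasing in the level. Evaluating it at $x_1$ and $x_i$ shows that $x_1<\xi_i<x_i$ for $i\ge2$. The feasible point $\xi=x_i$, $\zeta_a=x_a$ has value $1$ and is not the maximizer, so $\kappa_i>1$ for $i\ge2$. Set

$$\nu_i:=\begin{cases}3/2,&\xi_i\in(x_a,z_a)\text{ for some }a,\\ 1/2,&\xi_i\in\{x_a,z_a\}\text{ for some }a,\\ 0,&\text{otherwise.}\end{cases}$$

**Lemma 3.** *Under (5), $\vartheta_i\asymp L^{-\nu_i}\kappa_i^{-L}$ for every $i\ge2$.*

See Appendix C for the proof.

### D. Per-Source AoI Over Many Hops

A delivery rate does not determine the average AoI, since deliveries might come in large bursts. The next proof rules this out for the slower sources.

Let $\mathbf e_a$ denote the unit vectors. The symmetric matrix $W$ has eigenvalues $1/z_a$ (Appendix B), so those of $x_1W$ lie in $(0,1)$. Hence

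$$\Pr\{R>d\}:=\mathbf e_1^{\mathsf T}(x_1W)^d\mathbf e_1,\qquad d=0,1,\dots,$$

defines a mixture $R$ of $N$ geometric variables. We take $R$ independent of $S_1$.

**Theorem 2.** *Assume (5), fix the $p_a$ and $\gamma_a$, and let $L\to\infty$.*

*i) For every $i\ge2$,*

$$\overline\Delta_i\asymp L^{\nu_i}\kappa_i^{L},$$

*and $\Delta_i/\overline\Delta_i$ converges in distribution to an exponential variable with mean one.*

*ii) For the fastest source, $\sup_y|\Pr\{\Delta_1>y\}-\Pr\{S_1+R>y\}|=O(e^{-cL})$, and*

$$\overline\Delta_1=\frac L{\gamma_1}+\frac1{p_1}\Big(1+\sum_{a=2}^N\frac{(1-\gamma_1)p_a}{\gamma_1-\gamma_a}\Big)+O(e^{-cL}).\tag{9}$$

*Proof.* Divide the past into blocks of $m$ consecutive times. Call a block good if a source-$i$ update is both generated and delivered within it. By locality, blocks are good independently, each with probability $\rho:=\Pr\{\Delta_i\le m\}$. The expected number of source-$i$ updates generated in a block and delivered after its end is at most $\delta_i$. Therefore

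$$(1-\rho)^k-k\delta_i\le\Pr\{\Delta_i>km\}\le(1-\rho)^k.\tag{10}$$

*Part i).* An update that never fails is delivered, so $\vartheta_i\ge p_i\gamma_i^L$. A Chernoff bound gives $\mathbb E[S_i\mathbb 1\{S_i>CL\}]\le\gamma_i^L$ for a large constant $C$. Hence $\delta_i=O(L\vartheta_i)$.

Take $m=L^2$, and let $Z$ count the source-$i$ updates generated and delivered within one block. Then $m\vartheta_i-\delta_i\le\mathbb E[Z]\le m\vartheta_i$, so $\mathbb E[Z]\sim m\vartheta_i$.

Let $\epsilon_g$ be the probability that stamp $0$ carries a source-$i$ update that is not preempted by time $g-1$. By locality, this event is independent of the fate of stamp $g$. Thus

$$\mathbb E[Z^2]\le\mathbb E[Z]\Big(1+2\sum_{g=1}^m\epsilon_g\Big).$$

Put $\ell:=\min\{L,\lfloor\gamma_ig/2\rfloor\}$. On the event defining $\epsilon_g$, either the update reaches node $\ell$, or it has fewer than $\ell$ successes in $g-1$ attempts. Lemma 3 for $\ell$ hops bounds the first probability, and a Chernoff bound controls the second. This gives $\epsilon_g\le\vartheta_i+Ce^{-cg}$.

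Since $m\vartheta_i\to0$, we obtain $\mathbb E[Z^2]=O(\mathbb E[Z])$. The inequalities $\mathbb E[Z]^2/\mathbb E[Z^2]\le\rho\le\mathbb E[Z]$ now show that $\rho\asymp m\vartheta_i$. In particular, $\rho\to0$ and $\delta_i/\rho=O(1/L)$.

By (10), $\rho\Delta_i/m$ converges to a unit exponential variable and is uniformly integrable. Hence $\overline\Delta_i\sim m/\rho\asymp1/\vartheta_i$, and Lemma 3 completes part i).

*Part ii).* Choose $\eta$ with $1/\gamma_1<\eta<1/(1-z_1)$, and take $m=\lfloor\eta L\rfloor$. Note that $\eta<1/\gamma_2$. For $L\le k\le m$,

$$\frac{b(k-1)}{b(k)}\le\frac{m-L}{m-1}\longrightarrow1-\frac1\eta<z_1 .$$

Thus $\|B_0(W)\|=B_0(1/z_1)=O(1)$ uniformly in $L\le y\le m$.

Formula (3) is the determinant of the matrix whose $a$-th column is

$$\Pr\{S_a\ge y\}\mathbf e_a+f_a(y)(B_0(W)-I)\mathbf e_a=\mathbb E\big[(x_aW)^{(y-S_a)^+}\big]\mathbf e_a .$$

For $a\ge2$ we have $\Pr\{S_a\le m\}=O(e^{-cL})$, so this column is $\mathbf e_a+O(e^{-cL})$. The first column has norm at most one, and its first entry is $\Pr\{S_1+R>y\}$. Therefore

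$$\Pr\{\Delta_{\min}>y\}=\Pr\{S_1+R>y\}+O(e^{-cL}),\qquad y\le m,$$

where both probabilities equal one if $y<L$. The same estimate holds for $\Delta_1$, because

$$\Pr\{\Delta_{\min}\le y<\Delta_1\}\le m\sum_{a\ge2}\vartheta_a=O(e^{-cL}).$$

A Chernoff bound gives $\sum_{y\ge m}\Pr\{S_1+R>y\}=O(e^{-cL})$. In particular $1-\rho=O(e^{-cL})$, and (10) gives the same bound for the tail sum of $\Delta_1$. This proves the claim on distributions, and shows that $\overline\Delta_1=L/\gamma_1+\mathbb E[R]+O(e^{-cL})$.

Finally, $\mathbb E[R]=u_1$, where $(I-x_1W)\mathbf u=\mathbf e_1$. The first row gives $\mathbf v^{\mathsf T}\mathbf u=1/(x_1v_1)$, and row $a\ge2$ then gives $(1-x_1/x_a)u_a=-v_a/v_1$. Substituting these into $\mathbf v^{\mathsf T}\mathbf u$ yields

$$p_1u_1=1+\sum_{a\ge2}\frac{p_ax_1}{x_a-x_1},$$

which proves (9). ∎

For comparison, the single-hop result of [3] can be written as

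$$\overline\Delta_i=\frac1{\gamma_i}+\frac1{p_i}\Big(1+\sum_{a\ne i}\frac{(1-\gamma_i)p_a}{\gamma_i}\Big).\tag{11}$$

For the fastest source, (9) keeps this form, with the speed gap $\gamma_1-\gamma_a$ in the denominator. For the other sources, even the monotonicity of (11) can be reversed.

**Corollary 1.** *Assume (5). Let $i,j\ge2$ and suppose that $z_1\le\xi_i\le z_j$. Then any increase of $p_j$, with the other $p_a$ fixed and $p<1$, strictly decreases $\kappa_i$. For large $L$, it therefore reduces $\overline\Delta_i$ by a factor exponential in $L$. The hypothesis holds whenever $j\ge i$ and $p_1\le1-\sqrt{x_1/x_i}$.*

*Proof.* Since $\xi_i\le z_j$, the point (8) remains the unique maximizer of (7) when the constraints $\zeta_a\le z_a$ with $a\ge j$ are dropped. Increasing $p_j$ lowers the left side of (6) for $0<z<x_j$, and so strictly lowers $z_1,\dots,z_{j-1}$. The new feasible set is thus contained in the old relaxed set. It excludes the old maximizer, whose coordinate $\zeta_1$ equals the old $z_1$. Hence $\kappa_i$ strictly decreases, and Theorem 2 applies.

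For the last claim, $j\ge i$ gives $\xi_i<x_i<z_j$. At $z=z_1$, all terms of (6) except the first are negative, so $z_1\le x_1/(1-p_1)\le\sqrt{x_1x_i}$. By (8), this implies $\xi_i\ge z_1$. ∎

Intuitively, the extra updates preempt fast updates near the vehicle, before those can catch the updates of source $i$.

## IV. Numerical Results

We first check Theorem 1 in a small case where a pursuer can itself be preempted. Let $L=2$, $\bar p:=1-p$ and $\mu_k:=\sum_ap_ax_a^k$. A transit time of four slots splits between the hops as $(3,1)$, $(2,2)$ or $(1,3)$, with equal probabilities. Direct enumeration gives the survival probabilities

$$\bar p^2,\qquad \bar p(\bar p+\mu_1),\qquad (\bar p+\mu_1)\mu_1+\bar p(\bar p+\mu_2).$$

Expanding (1) gives their average, $\sigma(4)=\bar p^2+(2\bar p\mu_1+\mu_1^2+\bar p\mu_2)/3$.

Next take $(\gamma_1,\gamma_2,\gamma_3)=(0.9,0.6,0.5)$. The table evaluates (6)–(8) and (11), with rounded values. No simulation is involved.

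| $(p_1,p_2,p_3)$ | $\overline\Delta_2$ for $L=1$ | $z_1$ | $\xi_2$ | $\kappa_2$ | $\nu_2$ |
|---|---|---|---|---|---|
| $(0.57,\ 0.07,\ \text{absent})$ | 21.4 | 0.212 | 0.200 | 1.185 | 3/2 |
| $(0.346,\ 0.046,\ \text{absent})$ | 28.4 | 0.151 | 0.265 | 1.155 | 0 |
| $(0.346,\ 0.046,\ 0.536)$ | 36.2 | 0.139 | 0.288 | 1.136 | 0 |

The first row corresponds to $(q_1,q_2)=(0.6,0.1)$. The last row results from switching on a third source with $q_3=0.8$. Over one hop, this raises the average AoI of source 2 by about 69%. Over many hops, it lowers the growth factor per hop from 1.185 to 1.136 and removes the factor $L^{3/2}$.

The middle row separates two effects. Part of the gain arises because source 3 wins some selections at the vehicle, which lowers $p_1$. The rest occurs at fixed $p_1$ and $p_2$, and is the effect in Corollary 1.

## V. Conclusions

The multisource Ber/Geo/1/1 preemptive system with source-dependent service remains tractable over any number of identical hops. Its delays, average peak AoIs and smallest AoI are given by determinants whose size is the number of sources. For distinct success probabilities, these formulas yield the sharp many-hop order of every average AoI and show that cross traffic can help. We have not determined the leading constant in Theorem 2 i), or a closed form for the per-source AoI distribution at a fixed $L\ge2$.

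## Appendix

### A. Proof of Lemma 1

Describe an update by the 2D state $P=(h,t)$, consisting of its node and the time. If $h<L$, a source-$a$ update moves to $(h+1,t+1)$ with probability $\gamma_a$ and to $(h,t+1)$ otherwise. States with $h=L$ are absorbing. An update with stamp $s$ rests at $(0,s)$ until time $s$. With

$$\phi_a(h,t):=\gamma_a^hx_a^{t-h},$$

each allowed step $P\to P'$ has probability $\phi_a(P')/\phi_a(P)$.

Let $Q_a(P)$ and $Q_a^{=}(P)$ be the probabilities that a lone source-$a$ update started at $P$ is absorbed by time $y$ and exactly at time $y$, respectively. These functions and the constants are harmonic for source $a$, meaning that their expectation is unchanged by one step. If $g$ is harmonic for source $a'$, then a step of a source-$a$ update satisfies

$$\sum_{P'}\frac{\phi_a(P')}{\phi_a(P)}\cdot\frac{\phi_{a'}(P')}{\phi_a(P')}g(P')=\frac{\phi_{a'}(P)}{\phi_a(P)}g(P).\tag{12}$$

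At each time $t\in[s_1,y]$, list the updates that have not been preempted in stamp order. Include those already delivered and those not yet generated. With $P_j$ and $c_j$ the state and source of the $j$-th listed update, set

$$M_{jk}(t):=\frac{\phi_{c_k}(P_j)}{\phi_{c_j}(P_j)}\big(\mathbb 1\{j\le k\}-Q_{c_k}(P_j)\big).$$

We show that $\det M(t)$ is a martingale by splitting a slot into two stages.

*Moves.* Row $j$ depends only on $P_j$, and its conditional mean is unchanged by (12). The moves are independent, so multilinearity preserves the conditional mean of the determinant.

*Preemptions.* Since updates do not overtake, update $j$ is preempted exactly when $P_j=P_{j+1}$ after the moves. Subtract $\phi_{c_{j+1}}(P_j)/\phi_{c_j}(P_j)$ times row $j+1$ from row $j$. The result is the $j$-th unit row. Deleting row and column $j$ therefore preserves the determinant and gives the matrix of the shortened list.

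At time $s_1$, moving the factor $x_{c_j}^{-s_j}$ from row $j$ to column $j$, for every $j$, shows that $\det M(s_1)=\det M$.

At time $y$, $Q_a(P_j)$ equals one if update $j$ has been delivered and zero otherwise. If some update has been delivered, then so has the first listed one, and its row vanishes. Otherwise $M(y)$ is upper triangular with unit diagonal. Taking expectations proves i).

For ii), replace the first column by $Q^{=}_{c_1}(P_j)\phi_{c_1}(P_j)/\phi_{c_j}(P_j)$. Moves, and preemptions of updates $j\ge2$, are handled as before. If the first update is preempted, rows 1 and 2 are proportional. The determinant is then zero, and we keep the martingale at zero afterwards. If the first update is not preempted by time $y$, there are three cases.

- It was delivered before $y$. Then the first row vanishes.
- It has not been delivered. Then no update has, and the first column vanishes.
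- It was delivered at $y$. Then the first row is $(1,0,\dots,0)$ and no other update has been delivered, so the determinant is one.

Taking expectations proves ii). ∎

### B. Proof of Lemma 2

By (6), the vector with entries $v_a/(x_a^{-1}-z_k^{-1})$ has inner product one with $\mathbf v$. It is therefore an eigenvector of $W$ with eigenvalue $1/z_k$. Hence $W=\Omega\operatorname{diag}(1/z_k)\Omega^{\mathsf T}$, where the orthogonal matrix $\Omega$ is a Cauchy matrix with rescaled rows and columns. All its square minors are nonzero, and they do not depend on $L$ or $y$.

Let $\alpha:=A_0/A_1$ and $\beta:=B_1/B_0$. The matrix in (1) factors as

$$B_0(W)\,[\alpha(X)-\beta(W)]\,A_1(X).$$

It therefore suffices to prove that

$$\det[\alpha(X)-\beta(W)]\asymp\prod_a\big(\alpha(x_a)-\beta(1/z_a)\big).\tag{13}$$

The ratios $r_k:=b(k)/b(k+1)$ are nondecreasing for $k\ge L-1$. The value $\alpha(x)$ is the average of $r_{y+j}$, $j\ge0$, with weights $b(y+j+1)x^j$. So it is at least $r_y$ and nondecreasing in $x$. Likewise, $\beta(w)$ is the average of $r_{y-l-1}$, $0\le l\le y-L$, with weights $b(y-l)w^l$. So it is at most $r_y$ and nonincreasing in $w$.

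Thus $F_a:=\alpha(x_a)-r_y$ and $G_a:=r_y-\beta(1/z_a)$ satisfy

$$0\le F_1\le\dots\le F_N,\qquad G_1\ge\dots\ge G_N\ge0 .$$

By the Cauchy–Binet formula, the left side of (13) equals

$$\det\big[\operatorname{diag}(F_a)+\Omega\operatorname{diag}(G_a)\Omega^{\mathsf T}\big]=\sum_{|\mathcal I|=|\mathcal J|}(\det\Omega_{\mathcal I\mathcal J})^2\prod_{a\notin\mathcal I}F_a\prod_{a\in\mathcal J}G_a .$$

All terms are nonnegative. Among sets of size $k$, the product of the $F_a$ and $G_a$ is largest for $\mathcal I=\mathcal J=\{1,\dots,k\}$. The sum is therefore within constant factors of

$$\max_{0\le k\le N}G_1\cdots G_kF_{k+1}\cdots F_N .$$

Expanding $\prod_a(F_a+G_a)$ shows that it lies between this maximum and $2^N$ times it. This proves (13). ∎

### C. Proof of Lemma 3

Since $\vartheta_i>0$ for every $L$, we may assume that $L$ is large. Let $\xi=\xi_i$ and $\zeta_a$ be as in (8), and put

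$$\tau_a(y):=\sigma_a(y)\frac{f(y;\zeta_a)}{f(y;x_a)} .$$

Equations (7) and (8) give

$$f(y;x_i)\prod_a\frac{f(y;x_a)}{f(y;\zeta_a)}=\kappa_i^{-L}f(y;\xi).$$

By (2) and Lemma 2,

$$\vartheta_i\asymp\kappa_i^{-L}\Sigma,\qquad \Sigma:=\sum_{y\ge L}f(y;\xi)\prod_a\tau_a(y).$$

It remains to show that $\Sigma\asymp L^{-\nu_i}$.

Fix $a$ and abbreviate $f(\cdot):=f(\cdot\,;\zeta_a)$. Expanding the definition of $\sigma_a$ gives

$$f(y)\tau_a(y)=\sum_{j,l\ge0}\Big(\frac{x_a}{\zeta_a}\Big)^j\Big(\frac{\zeta_a}{z_a}\Big)^ld_{jl}(y),\tag{14}$$

where $d_{jl}(y):=f(y+j)f(y-l)-f(y+j+1)f(y-l-1)$. This difference vanishes if $y-l<L$. Otherwise,

$$d_{jl}(y)=f(y+j)f(y-l)\,\frac{(L-1)(j+l+1)}{(y+j-L+1)(y-l-1)}\ \ge0.\tag{15}$$

*Upper bound.* Telescoping along $(j,l)\to(j+1,l+1)$ gives

$$\sum_{j,l\ge0}d_{jl}(y)=f(y)\sum_kf(k)=f(y).$$

Both ratios in (14) are at most one, so $0\le\tau_a\le1$. Hence $\Sigma\le1$, which is the required bound when $\nu_i=0$.

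If $\nu_i>0$, then $\zeta_a=\xi$ for exactly one index $a$. Bounding the other factors by one and summing (14) over $y$ gives

$$\Sigma\le\sum_{j,l\ge0}\Big(\frac{x_a}{\xi}\Big)^j\Big(\frac{\xi}{z_a}\Big)^l\big[\omega(j+l)-\omega(j+l+2)\big],\tag{16}$$

where

$$\omega(k):=\sum_yf(y+k)f(y)=\frac1{2\pi}\int_{-\pi}^{\pi}\cos(k\theta)\Big(\frac{(1-\xi)^2}{1-2\xi\cos\theta+\xi^2}\Big)^Ld\theta .$$

The last factor of the integrand is at most $e^{-cL\theta^2}$, and $|\cos k\theta-\cos(k+2)\theta|\le2(k+1)\theta^2$. Therefore

$$\omega(k)\le CL^{-1/2},\qquad \omega(k)-\omega(k+2)\le C(k+1)L^{-3/2}.$$

If $x_a<\xi<z_a$, both ratios in (16) are below one, so $\Sigma=O(L^{-3/2})$. If $\xi$ is an endpoint, exactly one ratio equals one. The sum over its index telescopes, and $\Sigma=O(L^{-1/2})$.

*Lower bound.* Restrict $\Sigma$ to $|y-L/(1-\xi)|\le\sqrt L$. This range has mass at least $c$ under $f(\cdot\,;\xi)$.

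For each $a$, consider the integers $k$ with $|k-L/(1-\zeta_a)|\le2\sqrt L$. The local central limit theorem gives $f(k;\zeta_a)\ge cL^{-1/2}$. By (15), the term of (14) with $(j,l)=((k-y)^+,(y-k)^+)$ satisfies

$$d_{jl}(y)/f(y)\ge cL^{-3/2}(|k-y|+1).$$

Its coefficient in (14) equals one if $k=y$, if $k>y$ and $\zeta_a=x_a$, or if $k<y$ and $\zeta_a=z_a$. There are three cases.

- If $\zeta_a\ne\xi$, then $\zeta_a=x_a>\xi$ or $\zeta_a=z_a<\xi$. All the values of $k$ above, at least $\sqrt L$ of them, have coefficient one and $|k-y|\ge cL$. Hence $\tau_a(y)\ge c$.
- If $\zeta_a=\xi\in(x_a,z_a)$, the term $k=y$ gives $\tau_a(y)\ge cL^{-3/2}$.
- If $\zeta_a=\xi\in\{x_a,z_a\}$, the $\lfloor\sqrt L\rfloor$ nearest values of $k$ on one side of $y$ give $\tau_a(y)\ge cL^{-1/2}$.

The intervals $[x_a,z_a]$ are disjoint, so at most one index falls under the last two cases. Thus $\Sigma\ge cL^{-\nu_i}$. ∎
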